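\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\med}{median}
\newcommand{\oS}{\overline{S}}
\newcommand{\uS}{\underline{S}}
\newcommand{\PS}{\mathcal{P}(S)}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Step Responses Determine the Exact Worst-Case\\ Integral Gain Margin of Monotone Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integral and feedforward control can make the tracking error of a stable nonlinear plant integrate to zero, provided the gain preserves stability. We determine which gains can be certified from open-loop step responses. The plants are single-input single-output and monotone (order preserving), with a compact input range, a globally asymptotically stable equilibrium for each constant input, and a strictly increasing steady-state map. Their order is arbitrary, and no decay rate is assumed. Two scalar equations built from the step responses define a margin $\lambda^*$. Below it, every such plant with these step responses is globally asymptotically stable in closed loop and, with the matching feedforward, meets the integral constraint. At any gain above it, some such plant with identical step responses has a periodic closed-loop solution. For time-varying loads and no feedforward, the same equations give the exact worst-case long-run swing of stored energy, at all but countably many gains for which the predicted range avoids saturation. Without monotonicity, step responses certify no positive gain.
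\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

An integrator is often added to a stable plant about which little is known beyond its step responses. In a hybrid energy system, the integrated tracking error is the energy drawn from storage, so restoring the state of charge is an integral constraint on the transient. Aalipour and Das \cite{AD} showed that integral and feedforward control meets this constraint for nonlinear plants, as long as the loop is stable. The remaining question is how large the gain may be. Their bound involves converse Lyapunov constants, which a step test does not supply. In their second order example it allows gains up to $0.0017$, while the limit for local stability is $1.4$.

For linear plants, tuning from a step response goes back to \cite{ZN}, and low-gain guarantees appear in \cite{Davison,Astrom,Morari}. For nonlinear plants, the low-gain theorems of \cite{DL,SP,LW} assume exponential stability. Their gain ranges are either unspecified or expressed through Lyapunov and Lipschitz constants. Exact PI and PID gain regions were recently found for first and second order plants with bounded derivatives \cite{Zhao}; see also \cite{ZZG}. In \cite{Zhao} the worst plants are linear, which will not be the case here.

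Two other lines of work are close to ours. The small-gain theorem for monotone systems \cite{AS} decides convergence by iterating steady-state maps. It uses no transient information and does not apply to an integrator, which has no steady-state map. For scalar delay equations, sharp conditions are known when the feedback lies between the extreme values of a recent history. These include Yorke's $3/2$ theorem \cite{Yorke}, its extensions \cite{ILT,LTT}, and Krisztin's first-moment condition with constant $1$ \cite{Krisztin}. We borrow from that literature the idea of bounding successive extrema by a one-dimensional map. Asking for a guarantee over all plants consistent with the data is the informativity viewpoint of \cite{vW}. Order relations between measured trajectories have also been used to certify safety and to build abstractions of monotone systems \cite{GZJ,Saoud}.

In this paper, we solve the gain problem for stable single-input single-output monotone plants with a compact input range and a strictly increasing steady-state map. The step responses may have any shape and any dependence on amplitude that such a plant can produce. From them we compute a number $\lambda^*$. Every smaller gain globally stabilizes every such plant with these responses (Theorem~\ref{thm1}). Every larger gain produces a periodic solution for one of them (Theorem~\ref{thm2}). The second statement rests on an interpolation lemma, which builds a finite-dimensional monotone plant that reproduces all the step responses exactly and also carries a prescribed oscillation. To our knowledge, no exact criterion of this kind was known. Dead time gives back the constant $3/2$ as a limiting case. The criterion also yields a sharp tuning rule based on the open-loop error area, and it extends to storage sizing under varying loads (Theorem~\ref{thm3}). The margin concerns stability from all initial states, and the single gain $\lambda=\lambda^*$ is left undecided.

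Section~\ref{sec2} defines the margin and evaluates it in examples. Sections~\ref{sec3} and~\ref{sec4} treat gains below and above it. Section~\ref{sec5} considers time-varying loads and is followed by concluding remarks.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Definition and the Gain Margin}\label{sec2}

Consider the plant
\begin{equation}\label{plant}
\dot x=f(x,u),\qquad y=h(x),\qquad x\in\mathbb R^n,\quad y\in\mathbb R,\quad u\in I=[u_-,u_+],
\end{equation}
with $f$ and $h$ locally Lipschitz. Vectors are ordered componentwise. We make two assumptions.
\begin{itemize}
\item[(A1)] For each constant input $a\in I$ there is a globally asymptotically stable equilibrium $x_a$, and $\kappa(a)=h(x_a)$ is strictly increasing.
\item[(A2)] The plant is monotone: $h$ is nondecreasing, and if $x(0)\le x'(0)$ and $u\le u'$, then $x(t)\le x'(t)$ for as long as both solutions exist.
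\end{itemize}
For smooth $f$, solutions are ordered in this way when $\partial f_i/\partial u\ge0$ and $\partial f_i/\partial x_j\ge0$ for $i\ne j$ \cite{AS}. Series and parallel connections of nonlinear or rate-limited lags are typical examples. Underdamped plants, such as the second example of \cite{AD}, are excluded.

Let $S(a,b,t)$ be the output at time $t\ge0$ when $x(0)=x_a$ and $u\equiv b$. We fix the step responses $S$ of one such plant. The class $\PS$ consists of all plants, of any order, that satisfy (A1) and (A2) and have these step responses. Let $\sat$ be the projection of $\mathbb R$ onto $I$. For $b\notin I$, we read $S(a,b,t)$ as $S(a,\sat b,t)$ and $\kappa(b)$ as $\kappa(\sat b)$.

The closed loop is
\begin{equation}\label{loop}
\dot x=f(x,u),\qquad u=\sat w,\qquad \dot w=\lambda e,\qquad e=r-y,\qquad \lambda>0.
\end{equation}
The energy drawn from storage is $e_r(t)=\int_0^te\,ds=(w(t)-w(0))/\lambda$. The load $r$ is measurable, with values in a fixed interval $[r_-,r_+]\subset(\kappa(u_-),\kappa(u_+))$, and we put $a_\pm=\kappa^{-1}(r_\pm)$. A \emph{constant load} means $r_-=r_+=r$, and then we write $u_r=\kappa^{-1}(r)$. In that case $w(0)=\alpha r$ gives $w=\alpha r+\lambda\int_0^te\,ds$, the compensator of \cite{AD}. As observed there, if $w\to u_r$ then
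\begin{equation}\label{constraint}
\int_0^\infty e\,dt=\frac{u_r-\alpha r}{\lambda}.
\end{equation}
The integral constraint $\int_0^\infty e\,dt=0$ thus corresponds to the matching feedforward $\alpha r=u_r$.

For a continuous signal $u$ on $(-\infty,t]$, define the envelopes
\begin{equation}\label{env}
\oS_a[u](t)=\inf_{\sigma\ge0}S\Bigl(a,\max_{[t-\sigma,t]}u,\sigma\Bigr),\qquad
\uS_a[u](t)=\sup_{\sigma\ge0}S\Bigl(a,\min_{[t-\sigma,t]}u,\sigma\Bigr).
\end{equation}
The following facts are of a standard kind for monotone systems; compare \cite{AS}.

\begin{lemma}\label{lem1}
Every plant in $\PS$ has the following properties.
\begin{itemize}
\item[(i)] $S$ is continuous, nondecreasing in $a$ and $b$, and Lipschitz in $b$, uniformly for $a\in I$ and bounded $t$. As $t$ runs from $0$ to $\infty$, it moves monotonically from $\kappa(a)$ to $\kappa(b)$.
\item[(ii)] Let a solution of \eqref{plant} be bounded on $(-\infty,t]$, with a continuous input taking values in $[m,M]\subset I$. Then $x_m\le x(t)\le x_M$ and $\uS_m[u](t)\le y(t)\le\oS_M[u](t)$.
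\item[(iii)] Solutions of \eqref{loop} exist for all $t\ge0$. They eventually remain in a bounded set that does not depend on the initial state or the load.
\end{itemize}
\end{lemma}

\begin{proof}
Every solution lies between those with the same initial state and inputs $u_-$ and $u_+$. It therefore exists for all $t\ge0$ and approaches the box $[x_{u_-},x_{u_+}]$.

(i) Start at $x_a$ with input $b\le a$. Then $x(s)\le x_a$ for $s\ge0$, so $x(t+s)\le x(t)$ and, in the limit, $x_b\le x_a$. The case $b\ge a$ is symmetric. The map $a\mapsto x_a$ is continuous, because it is bounded and $x_a$ is the only zero of $f(\cdot,a)$. The remaining claims follow from (A2) and Gronwall's inequality in the box.

(ii) For $s\le t$, bound $x(s)$ by the solution that starts from $x(s-L)$ with input $M$, and let $L\to\infty$. Since $x_M$ attracts bounded sets uniformly, $x(s)\le x_M$. Now apply (A2) on $[t-\sigma,t]$, with initial state $x_M$ and constant input $\max_{[t-\sigma,t]}u$. The lower bounds are symmetric.

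(iii) Eventually $x$ stays in a fixed compact set $X$. There are $t_X,\gamma>0$ such that, starting in $X$, holding $u=u_+$ for time $t_X$ or longer gives $y\ge r_++\gamma$. Hence $w$ cannot stay above $u_+$ forever, and any later excursion above $u_+$ can rise only during its first $t_X$ time units, at a bounded rate. The same holds below $u_-$.
\end{proof}

We now let the integrator be driven by the largest output that Lemma~\ref{lem1}(ii) allows. For $a\in(a_-,u_+]$, the \emph{descent from $a$} is the function with $v(t)=a$ for $t\le0$ and
\begin{equation}\label{descent}
\dot v(t)=\lambda\Bigl(r_--\min_{0\le s\le t}S\bigl(a,v(s),t-s\bigr)\Bigr),\qquad t\ge0.
\end{equation}
The right side is bounded and, on bounded intervals, Lipschitz in $v$ for the supremum norm. By Picard iteration and Gronwall's inequality, the solution exists, is unique, and depends continuously on $a$ and $r_-$ in $C^1[0,\tau]$ for every $\tau$. Derivatives at $t=0$ are taken from the right.

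We have $\dot v(0)<0$. Let $T\in(0,\infty]$ be the first positive zero of $\dot v$, and define the trough
\[
D(a)=\lim_{t\uparrow T}v(t),\qquad\text{with } D(a)=a_- \text{ for } a\le a_-.
\]
The \emph{ascent from} $a\in[u_-,a_+)$ is defined with $r_+$ and $\max$ in place of $r_-$ and $\min$. Its peak is $U(a)$, with $U(a)=a_+$ for $a\ge a_+$. We write $D_\lambda$ and $U_\lambda$ when the gain matters. Reversing the signs of all variables exchanges descents and ascents, so we give proofs for descents only.

Three properties of the descent will be used.
\begin{itemize}
\item[(D1)] $\dot v(t)=\lambda(r_--\oS_a[v](t))$ for $0\le t<T$, and $\oS_a[v](t)>r_-$ for all $t<T$.
\item[(D2)] $\oS_a[v](t)>\kappa(v(t))$ if $0<t<T$ and $v(t)\in I$.
\item[(D3)] $D(a)\le a_-$. If $D(a)<a_-$, then $T<\infty$. In all cases $\sup_{0<t<T}\dot v(t)=0$.
\end{itemize}
Property (D1) holds because $v$ is nonincreasing up to $T$. For (D2), the term in \eqref{descent} is at least $\kappa(v(s))$ when $s<t$, and equals $\kappa(a)$ when $s=t$. If $D(a)>a_-$, then (D2) keeps $\dot v$ below a negative constant on $[0,T)$, which is impossible. If $v(s)<a_-$ for some $s<T$, then $S(a,v(s),t-s)<r_-$ for large $t$, so $T<\infty$. Thus either $\dot v(T)=0$, or $T=\infty$ and $v$ is bounded. This proves (D3).

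Call an interval $[m,M]\subset I$ a \emph{cycle} if
\begin{equation}\label{cycle}
D(M)\le m\qquad\text{and}\qquad U(m)\ge M.
\end{equation}
For a constant load, $\{u_r\}$ is a cycle. Every other cycle has $m<u_r<M$, since $M\le u_r$ forces $m\ge D(M)=u_r$, and symmetrically. For a constant load we define the \emph{margin}
\begin{equation}\label{margin}
\lambda^*=\inf\{\lambda>0:\ \text{there is a cycle of positive length}\}.
\end{equation}
It depends only on $S$ and $r$. It is finite: $S(u_+,u_-,t)\ge r+\gamma$ on some interval $[0,t_0]$ with $\gamma,t_0>0$, so the descent from $u_+$ falls by at least $\lambda\gamma t_0$. The ascent behaves likewise, so $I$ is a cycle for large $\lambda$.

\subsection{Examples}

\emph{Responses of linear appearance.} Let $S(a,b,t)=a+(b-a)F(t)$, and let $r$ be constant. While $v\in I$, the substitution $v=a+(r-a)\omega$ turns both the descent and the ascent into
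\begin{equation}\label{omega}
\dot\omega(t)=\lambda\Bigl(1-\max_{0\le s\le t}\omega(s)F(t-s)\Bigr),\qquad\omega(0)=0.
\end{equation}
Let $\Omega$ be the value of $\omega$ at the first zero of $\dot\omega$, or its limit if there is none. Within $I$, each swing multiplies the distance from $r$ by $\Omega-1$. A cycle of positive length therefore exists exactly when $\Omega\ge2$, that is, when \eqref{omega} overshoots by at least $100\%$.

\emph{First order lag.} Let $F(t)=1-e^{-t}$. If $\omega(s)=5/4$, then $\dot\omega(t)\le\lambda(1-\frac54F(t-s))$ for $t\ge s$. Hence $\Omega\le\frac54+\lambda(1-\frac14\ln5)$, which is below $2$ for $\lambda\le5/4$. On the other hand, $\omega(s)\le\lambda s$ and $F(t)\le t$ give $\dot\omega\ge\lambda(1-\lambda t^2/4)$, so $\Omega\ge\frac43\sqrt\lambda$. Thus $5/4\le\lambda^*\le9/4$, although the linear model is stable at every gain.

\emph{Dead time.} Consider the chain of lags
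\begin{equation}\label{chain}
\dot z_j=\mu(z_{j-1}-z_j),\qquad j=1,\dots,N,\qquad z_0=u,
\end{equation}
with $\mu=N/L$ and $y=z_N$. As $N\to\infty$, $F$ tends to the unit step at $L$. The solutions of \eqref{omega} are uniformly Lipschitz on bounded intervals, and converge there in $C^1$ to the solution of $\dot\omega=\lambda(1-\max_{0\le s\le(t-L)_+}\omega(s))$. For $\lambda L>1$, the derivative of this limit first changes sign at $t=L+1/\lambda$, where $\omega=\lambda L+\frac12$. Cycles persist as $\lambda$ increases (Lemma~\ref{lem3} below), so $\lambda^*L\to3/2$, the constant of \cite{Yorke}.

\emph{The cubic plant of} \cite{AD}. Let $\dot x=-20(x-u)^3$ and $y=x$, and translate so that $r=0$. For $|b|\le\rho$ we have $S(\rho,b,t)\ge\rho-160\rho^3t$. Given $\lambda$, this is at least $\rho/2$ on $[0,4/\lambda]$ when $\rho$ is small. The descent from $\rho$ then reaches $-\rho$, and by symmetry $[-\rho,\rho]$ is a cycle. Hence $\lambda^*=0$. By Theorem~\ref{thm2} below, the good behavior simulated in \cite{AD} cannot be certified from this plant's step responses.

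%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Stability Analysis: Gains Below the Margin}\label{sec3}

A lower input history lowers the envelope and slows the fall, so solutions cannot simply be compared with the descent at equal times. We compare them at equal levels instead, using the sliding method of \cite{BN}. Let $\partial_+$ denote the lower right Dini derivative. Call a continuous $u:(-\infty,t_1]\to(-\infty,a]$ \emph{admissible for} $(a,\lambda)$ if
\begin{equation}\label{adm}
\partial_+u(t)\ge\min\bigl\{0,\ \lambda\bigl(r_--\oS_a[u](t)\bigr)\bigr\}\qquad\text{for all }t<t_1.
\end{equation}

\begin{lemma}\label{lem2}
Let $a\in I$, and let $u$ be admissible for $(a,\lambda)$.
\begin{itemize}
\item[(i)] Suppose $a>a_-$, and let $v$ be the descent from $a$. If $0<\tau<T$ and $u(t_1)\le v(\tau)$, then $u(t_1-\sigma)\le v(\tau-\sigma)$ for all $\sigma\ge0$.
\item[(ii)] $u(t_1)\ge\min\{u(t_0),D(a)\}$ for all $t_0\le t_1$.
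\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $\tau'\in(0,\tau)$. Let $v_\epsilon$ be the descent with $r_--\epsilon$ in place of $r_-$. For small $\epsilon>0$, we have $\dot v_\epsilon<0$ on $[0,\tau']$ and $v_\epsilon(\tau')>u(t_1)$. Let $\theta$ be the largest number in $[0,\tau']$ such that
\begin{equation}\label{slide}
u(t_1-\sigma)\le v_\epsilon(\theta-\sigma)\qquad\text{for all }\sigma\ge0.
\end{equation}
It exists because this condition is closed and holds for $\theta=0$.

Suppose $\theta<\tau'$. Then there are $\theta_k\downarrow\theta$ and $\sigma_k\ge0$ with $u(t_1-\sigma_k)>v_\epsilon(\theta_k-\sigma_k)$. Since $u\le a$, we have $\sigma_k<\theta_k$. A limit point $\sigma\in[0,\theta]$ gives equality in \eqref{slide}, and $\sigma>0$ because $u(t_1)<v_\epsilon(\theta)$.

Put $t=t_1-\sigma$ and $s=\theta-\sigma$. By \eqref{slide}, the history of $u$ before $t$ lies below that of $v_\epsilon$ before $s$. Hence $\oS_a[u](t)\le\oS_a[v_\epsilon](s)$, and \eqref{adm} gives
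\[
\partial_+u(t)\ge\min\{0,\dot v_\epsilon(s)+\lambda\epsilon\}>\dot v_\epsilon(s).
\]
But \eqref{slide} also gives $u(t+\xi)\le v_\epsilon(s+\xi)$ for $0\le\xi\le\sigma$, with equality at $\xi=0$. This is a contradiction, so $\theta=\tau'$. Let $\epsilon\to0$ and then $\tau'\to\tau$.

(ii) It suffices to show that $\partial_+u(t)\ge0$ whenever $t<t_1$ and $u(t)\le D(a)$. If $a\le a_-$, this follows from $\oS_a[u]\le\kappa(a)\le r_-$. Otherwise, apply (i) at time $t$ with any $\tau\in(0,T)$. It gives $\oS_a[u](t)\le\oS_a[v](\tau)$, so $\partial_+u(t)\ge\dot v(\tau)$. Take the supremum over $\tau$ and use (D3).
\end{proof}

\begin{lemma}\label{lem3}
$D_\lambda(a)$ is nonincreasing in $a$ and in $\lambda$. If $D_\lambda(a)<a_-$ and $\lambda'>\lambda$, then $D_{\lambda'}(a')<D_\lambda(a)$ for all $a'\in I$ near $a$. The symmetric statements hold for $U$, which is nonincreasing in $a$ and nondecreasing in $\lambda$.
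\end{lemma}

\begin{proof}
Before its stopping time, a descent with a smaller starting level and a smaller gain is admissible for $(a,\lambda)$. Lemma~\ref{lem2}(ii) and (D3) give the first claim.

For the second, let $v$ and $v'$ be the descents from $a$ with gains $\lambda$ and $\lambda'$. Their stopping times $T$ and $T'$ are finite by (D3). Suppose $v(T)=v'(T')$. Put $c=\lambda'/\lambda>1$ and $u(t)=v(ct)$ for $t\le T/c$. Since $S(a,b,\cdot)$ is nonincreasing for $b\le a$, we have $\oS_a[v](ct)\le\oS_a[u](t)$. So $u$ is admissible for $(a,\lambda')$, and Lemma~\ref{lem2}(i) with $\tau\uparrow T'$ yields
\[
v(T-c\sigma)\le v'(T'-\sigma)\qquad\text{for all }\sigma\ge0.
\]
As $\dot v'(T')=0$, some $\sigma\in[0,T']$ satisfies $S(a,v'(T'-\sigma),\sigma)=r_-$. Here $\sigma>0$, since $\kappa(a)>r_-$. At the time $t=T-(c-1)\sigma<T$ we get
\[
\oS_a[v](t)\le S\bigl(a,v(T-c\sigma),\sigma\bigr)\le r_-,
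\]
contrary to (D1). Hence $v'$ falls below $D_\lambda(a)$ before time $T'$. By continuous dependence in $C^1$, this persists for nearby starting levels.
\end{proof}

In particular, cycles persist as the gain increases. For a constant load, there is no cycle of positive length if and only if
\begin{equation}\label{test}
U\bigl(\sat D(a)\bigr)<a\qquad\text{for all }a\in(u_r,u_+].
\end{equation}
Indeed, a cycle $[m,M]$ gives $U(\sat D(M))\ge U(m)\ge M$, and if \eqref{test} fails at $a$, then $[\sat D(a),a]$ is a cycle.

\begin{lemma}\label{lem4}
Consider \eqref{loop} with any plant in $\PS$ and any load in $[r_-,r_+]$. If a solution is defined and bounded on $\mathbb R$, then $[\inf u,\sup u]$ is a cycle. For every solution on $[0,\infty)$, the interval $[\liminf_{t\to\infty}u,\ \limsup_{t\to\infty}u]$ is a cycle.
\end{lemma}

\begin{proof}
Take a solution bounded on $\mathbb R$, with $u\le a\in I$. Since $\sat$ is nondecreasing and $1$-Lipschitz, $\partial_+u\ge\min\{0,\lambda(r_--y)\}$. By Lemma~\ref{lem1}(ii), $u$ is admissible for $(a,\lambda)$. Suppose $u(t_1)<D(a)$. Lemma~\ref{lem2}(ii) then forces $u\le u(t_1)$ on $(-\infty,t_1]$. On this half-line $y\le\kappa(u(t_1))<r_-$, so $\dot w$ exceeds a positive constant. This contradicts the boundedness of $w$. Thus
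\begin{equation}\label{key}
u\le a\ \text{ on }\mathbb R\quad\Longrightarrow\quad u\ge D(a)\ \text{ on }\mathbb R.
\end{equation}
Together with its symmetric version, this proves the first claim.

For a forward solution, let $m=\liminf u$ and $M=\limsup u$, and take $t_k\to\infty$ with $u(t_k)\to m$. By Lemma~\ref{lem1}(iii) and the Arzel\`a--Ascoli theorem, a subsequence of $(x,w)(t_k+\cdot)$ converges locally uniformly. The limit is bounded on $\mathbb R$, solves the plant equation, and satisfies $r_-\le y+\dot w/\lambda\le r_+$ almost everywhere. It therefore solves \eqref{loop} for some load in $[r_-,r_+]$. It has $u\le M$ and $u(0)=m$, so \eqref{key} gives $m\ge D(M)$. Symmetrically, $M\le U(m)$.
\end{proof}

\begin{theorem}\label{thm1}
Let $r$ be constant and $0<\lambda<\lambda^*$. For every plant in $\PS$, the equilibrium $(x_{u_r},u_r)$ of \eqref{loop} is globally asymptotically stable. In particular, with $w(0)=\alpha r$ and any $x(0)$, we have $y\to r$ and \eqref{constraint} holds.
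\end{theorem}

\begin{proof}
The only cycle is $\{u_r\}$. By Lemma~\ref{lem4}, a solution bounded on $\mathbb R$ has $u\equiv u_r$. Then $w\equiv u_r$, and $x\equiv x_{u_r}$ by Lemma~\ref{lem1}(ii). If all solutions of an autonomous ordinary differential equation eventually remain in one bounded set, then the union of its orbits that are bounded on $\mathbb R$ is compact and globally asymptotically stable \cite{Hale}. By Lemma~\ref{lem1}(iii) this applies here, and the union is a single point.
\end{proof}

\subsection{A Gain Bound from the Open-Loop Area}

The area between the load and the response defines the integral constraint in \cite{AD}. Measured in open loop, it also gives a safe gain. For constant $r$, put
\[
A(a)=\int_0^\infty|S(a,u_r,t)-r|\,dt,\qquad A_*=\sup_{a\in I,\ a\ne u_r}\frac{A(a)}{|a-u_r|}.
\]

\begin{corollary}\label{cor}
Suppose $A_*<\infty$. Then $\lambda^*\ge1/A_*$, and no larger constant than $1$ is valid for all $S$. If $\lambda A_*<1$, $x(0)=x_a$ and $w(0)=u_r$, then every plant in $\PS$ satisfies
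\[
|e_r(t)|\le A_*|a-u_r|\ \text{ for all }t\ge0,\qquad e_r(t)\to0.
\]
\end{corollary}

\begin{proof}
If the descent from $a$ passes $u_r$ at time $s$, then $\dot v(t)\ge\lambda(r-S(a,u_r,t-s))$ afterwards. Thus $u_r-D(a)\le\lambda A(a)$, and similarly for $U$. A cycle therefore satisfies $M-m\le\lambda A_*(M-m)$, which gives $\lambda^*\ge1/A_*$.

For the transient bound, let $\rho=|a-u_r|>0$ and $b_\pm=\sat(u_r\pm\rho)$. As long as $|w-u_r|\le\rho$, we have $x_{b_-}\le x\le x_{b_+}$. During an excursion of $w$ below $u_r$ that starts at time $s$, (A2) gives $y(t)\le S(b_+,u_r,t-s)$. So $u_r-w\le\lambda A_*\rho<\rho$. Excursions above $u_r$ are symmetric. Hence $|w-u_r|$ never reaches $\rho$, and the bound follows. Convergence is given by Theorem~\ref{thm1}.

For sharpness, fix $\lambda>1$, $I=[-1,1]$ and $r=0$. Take the chain \eqref{chain} with $\mu=\epsilon N$, $0<\epsilon<1$, and $y=\med(z_1,\epsilon z_N,z_N)$. This plant is monotone, odd and homogeneous, with $\kappa(a)=a$. Along the step from $1$ to $0$ we have $0\le y\le z_1+\epsilon z_N$, so $A_*\le1+1/(\epsilon N)$. For large $N$, every step from $1$ has $z_N\ge1-\epsilon$ up to time $(1-\epsilon)/\epsilon$. Until that time, the descent from $1$ obeys $\dot v\le-\lambda\max\{v,\epsilon(1-\epsilon)\}$. It thus reaches $-1$ if
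\[
\frac1\lambda\Bigl(\ln\frac1\epsilon+\frac{1+\epsilon}{\epsilon(1-\epsilon)}\Bigr)<\frac{1-\epsilon}{\epsilon},
\]
which holds for small $\epsilon$. Then $I$ is a cycle and $\lambda^*A_*\le\lambda(1+1/(\epsilon N))$. This can be made arbitrarily close to $1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Instability Analysis: Gains Above the Margin}\label{sec4}

We first show that the envelopes \eqref{env} express essentially everything that step tests say about periodic operation. The lemma does not involve the controller. Its output map is an order-preserving form of McShane's extension formula \cite{McShane}.

\begin{lemma}\label{lem5}
Let $u^*:\mathbb R\to I$ and $y^*:\mathbb R\to\mathbb R$ be smooth and $p$-periodic, where $p>0$ is the least period of $u^*$. Put $m=\min u^*$ and $M=\max u^*$, and suppose
\begin{equation}\label{tube}
\uS_m[u^*](t)<y^*(t)<\oS_M[u^*](t)\qquad\text{for all }t.
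\end{equation}
Then some plant in $\PS$ has a $p$-periodic solution with input $u^*$ and output $y^*$.
\end{lemma}

\begin{proof}
Taking $\sigma=0$ in \eqref{env} shows that $\kappa(m)<y^*<\kappa(M)$. We can therefore choose $L\ge p$ with
\begin{equation}\label{window}
S(u_-,M,L)>\max y^*,\qquad S(u_+,m,L)<\min y^*.
\end{equation}
Take any plant $(f,h)$ in $\PS$, and run the chain \eqref{chain} in parallel with it, with $\mu=N/(L+p)$.

Let $\Gamma_j$ be a sum of $j$ independent exponential random variables of mean $1/\mu$. It has mean $j/\mu$ and variance at most $(L+p)^2/N$. The periodic response of the chain to $u^*$, and its response to the step from $a$ to $b$, are
\[
z_j^*(t)=\mathbb E\,u^*(t-\Gamma_j),\qquad z_j^{ab}(\sigma)=a+(b-a)\Pr(\Gamma_j\le\sigma).
\]
Put $d(z,z')=\max_j(z_j-z_j')_+$, which vanishes exactly when $z\le z'$.

\emph{Step 1: separating the oscillation from the steps.} We claim that there is $\eta>0$ such that, for all large $N$ and all $t\in\mathbb R$, $a,b\in I$ and $\sigma\ge0$,
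\begin{equation}\label{sep}
\begin{aligned}
S(a,b,\sigma)\le y^*(t)&\ \Longrightarrow\ d\bigl(z^*(t),z^{ab}(\sigma)\bigr)\ge\eta,\\
S(a,b,\sigma)\ge y^*(t)&\ \Longrightarrow\ d\bigl(z^{ab}(\sigma),z^*(t)\bigr)\ge\eta.
\end{aligned}
\end{equation}
By symmetry we treat the first line. If it fails, there are $N_k\to\infty$ and $t_k,a_k,b_k,\sigma_k$ with $S(a_k,b_k,\sigma_k)\le y^*(t_k)$ and $d(z^*(t_k),z^{a_kb_k}(\sigma_k))\to0$. By periodicity and compactness, we may assume that these four sequences converge to $t$, $a$, $b$ and $\sigma\in[0,\infty]$. For $\xi\in(0,L+p)$, choose indices $j$ with $j/\mu\to\xi$. Then $\Gamma_j\to\xi$ in probability, so
\[
u^*(t-\xi)\le b\ \text{ if }\xi<\sigma,\qquad u^*(t-\xi)\le a\ \text{ if }\xi>\sigma.
\]
Suppose $\sigma\le L$. The second inequality covers a full period, so $a\ge M$. If $\sigma>0$, the first gives $b\ge\max_{[t-\sigma,t]}u^*$, and if $\sigma=0$, then $S(a,b,\sigma)$ does not depend on $b$. Either way $S(a,b,\sigma)\ge\oS_M[u^*](t)>y^*(t)$, a contradiction.

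Suppose $\sigma>L$. Now the first inequality covers a full period, so $b\ge M$. For large $k$ we have $S(a_k,b_k,\sigma_k)\ge S(u_-,b_k,L)$, and the limit of the right side exceeds $\max y^*$ by \eqref{window}. This is again a contradiction.

\emph{Step 2: separating the phases of the oscillation.} For $0<|\vartheta|\le p/2$, put
\[
q_\vartheta(\xi)=\frac{u^*(\xi+\vartheta)-u^*(\xi)}{|\vartheta|}.
\]
Together with $\pm\dot u^*$, these functions form a compact family of periodic functions with a common Lipschitz constant. Each has mean zero, and none vanishes identically, because $p$ is the least period. Their maxima are therefore at least some $c>0$. The points $t-j/\mu$ cover a full period with spacing $(L+p)/N$. Hence, for large $N$ and uniformly in $t$ and $\vartheta$, some $j$ satisfies $\mathbb E\,q_\vartheta(t-\Gamma_j)\ge c/2$. That is,
\[
d\bigl(z^*(t+\vartheta),z^*(t)\bigr)\ge c|\vartheta|/2.
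\]
Fix an $N$ for which this and \eqref{sep} hold. As $y^*$ is Lipschitz and $p$-periodic, we can choose $K$ so that $K\eta\ge\kappa(u_+)-\kappa(u_-)$ and
\begin{equation}\label{lip}
y^*(s)-y^*(t)\le K\,d\bigl(z^*(s),z^*(t)\bigr)\qquad\text{for all }s,t.
\end{equation}

\emph{Step 3: the new output.} Define
\begin{gather*}
\ell(z)=\max_t\bigl\{y^*(t)-Kd(z^*(t),z)\bigr\},\qquad
g(z)=\min_t\bigl\{y^*(t)+Kd(z,z^*(t))\bigr\},\\
H(x,z)=\min\bigl\{g(z),\ \max\{h(x),\ell(z)\}\bigr\}.
\end{gather*}
The functions $\ell$ and $g$ are Lipschitz and nondecreasing, so $H$ is locally Lipschitz and nondecreasing. By \eqref{sep} and the choice of $K$,
\[
\ell(z^{ab}(\sigma))\le S(a,b,\sigma)\le g(z^{ab}(\sigma)).
\]
Thus $H=h(x)$ along every step test. The system with state $(x,z)$ is monotone and has the globally asymptotically stable equilibria $(x_a,a,\dots,a)$. With output $H$, it therefore belongs to $\PS$.

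By \eqref{lip}, $\ell(z^*(t))=g(z^*(t))=y^*(t)$, so $H(x,z^*(t))=y^*(t)$ for every $x$. Finally, the period map of $\dot x=f(x,u^*(t))$ sends the box $[x_{u_-},x_{u_+}]$ into itself. Brouwer's theorem supplies a $p$-periodic $x$.
\end{proof}

Next we turn a cycle into a pair of signals satisfying \eqref{tube}.

\begin{lemma}\label{lem6}
Let $[m_0,M_0]$ be a cycle of positive length at gain $\lambda_0$, and let $\lambda>\lambda_0$. Then there are a plant in $\PS$, a smooth periodic load in $[r_-,r_+]$, and a periodic solution of \eqref{loop} at gain $\lambda$ with $w=u$. They can be chosen so that $\min u$ and $\max u$ are arbitrarily close to $m_0$ and $M_0$.
\end{lemma}

\begin{proof}
Put $m=m_0+\epsilon$ and $M=M_0-\epsilon$, with $\epsilon>0$ small. If $m_0\ge a_-$, then $D_\lambda(M)\le a_-<m$. If $m_0<a_-$, Lemma~\ref{lem3} gives $D_\lambda(M)<D_{\lambda_0}(M_0)<m$. Symmetrically, $U_\lambda(m)>M$. So at gain $\lambda$, the descent from $M$ reaches $m$ strictly before it stops, and the ascent from $m$ reaches $M$ strictly before it stops.

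This remains true for small $\delta\ge0$ if $r_-$ is replaced by $r_-+\delta$ in the descent and $r_+$ by $r_+-\delta$ in the ascent. Join the two arcs and repeat them periodically. This gives a function $u_\delta$ with range $[m,M]$ and $u_\delta(0)=M$. As $\delta\to0$, its period converges and $u_\delta\to u_0$ locally uniformly. Let $r_\delta=r_-$ on descending arcs and $r_\delta=r_+$ on ascending arcs, and put $y_\delta=r_\delta-\dot u_\delta/\lambda$.

In $\oS_M[u_\delta](t)$, every window that reaches the last peak contributes $\kappa(M)$, as does $\sigma=0$. So on descending arcs this envelope equals the minimum in \eqref{descent}. With the symmetric fact for ascending arcs, we obtain
\begin{equation}\label{ydelta}
y_\delta=\oS_M[u_\delta]-\delta\ \text{ on descending arcs},\qquad
y_\delta=\uS_m[u_\delta]+\delta\ \text{ on ascending arcs}.
\end{equation}
For the same reason, the envelopes $\oS_{\max u}[u]$ and $\uS_{\min u}[u]$ of any continuous periodic $u$ involve only windows of at most one period. They are thus continuous in $t$. They also converge locally uniformly when $u$ does, provided the periods stay bounded.

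By Lemma~\ref{lem1}(i), $\uS_m[u_0]\le\kappa(u_0)\le\oS_M[u_0]$. By (D2), the second inequality is strict on each closed descending arc except at its first point. The first is likewise strict on ascending arcs. These half-open arcs cover $\mathbb R$, so the gap between the two envelopes of $u_0$ has a positive minimum. Fix $\delta>0$ so small that the gap for $u_\delta$ exceeds $2\delta$. Then \eqref{ydelta} gives, almost everywhere,
\[
\uS_m[u_\delta]+\delta\le y_\delta\le\oS_M[u_\delta]-\delta.
\]

Convolve $u_\delta$, $y_\delta$ and $r_\delta$ with a smooth nonnegative kernel of unit mass and small support. The results $u^*$, $y^*$ and $r^*$ satisfy
\[
\dot u^*=\lambda(r^*-y^*),\qquad m\le u^*\le M,\qquad r_-\le r^*\le r_+.
\]
By the continuity just noted, \eqref{tube} holds when the support is small enough. The period $p$ of $u_\delta$ is then also the least period of $u^*$. Otherwise $u^*(t)=u^*(0)$ for some $t\in[p/3,p/2]$, whereas $u_\delta$ stays a fixed distance below $u_\delta(0)$ on that interval. Lemma~\ref{lem5} now provides the plant, and $w=u^*$ closes the loop.
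\end{proof}

\begin{theorem}\label{thm2}
Let $r$ be constant and $\lambda>\lambda^*$. For some plant in $\PS$, the loop \eqref{loop} has a periodic solution with $w(0)=u_r$ and $w=u$, along which neither $y(t)$ nor $e_r(t)$ converges.
\end{theorem}

\begin{proof}
By \eqref{margin}, some gain $\lambda_0<\lambda$ has a cycle with $m_0<u_r<M_0$. Apply Lemma~\ref{lem6} with $r_-=r_+=r$. It gives a nonconstant periodic $w$ whose range contains $u_r$, and we shift time so that $w(0)=u_r$. Then $e_r=(w-u_r)/\lambda$ and $y=r-\dot w/\lambda$ are nonconstant and periodic.
\end{proof}

The constructed plant may have high order, and its output map is locally Lipschitz but need not be smooth. We do not claim that the orbit is attracting. The oscillation can nevertheless be excited from rest. Let $y$ be the response from rest to the input $u^*$. Since $z-z^*$ decays exponentially, so does $y-y^*$. The load $y+\dot u^*/\lambda$ then converges exponentially to $r$, yet with $w(0)=u^*(0)$ it produces $w=u^*$ for all time.

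\subsection{Plants That Are Not Monotone}

A simpler form of the construction shows why a structural assumption such as (A2) is needed.

\begin{proposition}
Let $S$ be as above, $r$ constant and $\lambda>0$. Some plant that satisfies (A1) and has step responses $S$ gives a periodic solution of \eqref{loop} with $w$ nonconstant.
\end{proposition}

\begin{proof}
For small $\epsilon>0$, take $u^*=u_r+\epsilon\sin t$ and $y^*=r-\dot u^*/\lambda$. Run the chain \eqref{chain}, with $\mu=N/(4\pi)$, in parallel with a plant in $\PS$. Along step tests, $z$ lies in the closed set $Z$ of vectors whose entries are monotone in $j$. For large $N$, the entries of $z^*(t)$ approximate two periods of a sinusoid, so the orbit of $z^*$ misses $Z$. Since $z_1^*$ and $z_2^*$ are sinusoids whose phases differ by an angle in $(0,\pi/2)$, we have $y^*=\psi(z^*)$ for an affine function $\psi$. Take a smooth $\chi$ that equals $1$ on the orbit and $0$ on $Z$, and use the output $(1-\chi(z))h(x)+\chi(z)\psi(z)$. A periodic $x$ exists as in Lemma~\ref{lem5}.
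\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Extension to Time-Varying Loads}\label{sec5}

When the load never settles, the design question is how much storage the loop uses in the long run. We consider \eqref{loop} as written, so load changes are not fed forward. Let
\[
W(\lambda)=\sup\Bigl(\limsup_{t\to\infty}u(t)-\liminf_{t\to\infty}u(t)\Bigr),
\]
where the supremum is over all plants in $\PS$, all initial states, and all measurable loads in $[r_-,r_+]$.

\begin{theorem}\label{thm3}
At each gain $\lambda$ there is a largest cycle $C_\lambda$. Along every solution considered above, the distance from $u(t)$ to $C_\lambda$ tends to zero. The lengths of these cycles satisfy
\[
|C_{\lambda_0}|\le W(\lambda)\le|C_\lambda|\qquad\text{for all }0<\lambda_0<\lambda.
\]
Hence $W(\lambda)=|C_\lambda|$ for all but countably many $\lambda$. If $C_\lambda$ lies in the interior of $I$, then the supremum of $\limsup e_r-\liminf e_r$ over the same solutions is $W(\lambda)/\lambda$.
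\end{theorem}

\begin{proof}
The interval $[a_-,a_+]$ is a cycle by (D3). Let $m$ be the infimum of the lower endpoints of all cycles, and $M$ the supremum of their upper endpoints. For each cycle $[m',M']$, Lemma~\ref{lem3} gives $D(M)\le D(M')\le m'$. So $D(M)\le m$, and symmetrically $U(m)\ge M$. Thus $C_\lambda=[m,M]$ is the largest cycle.

Lemma~\ref{lem4} gives the convergence to $C_\lambda$ and the upper bound. Lemma~\ref{lem6} gives the lower bound. The function $\lambda\mapsto|C_\lambda|$ is nondecreasing, so it is continuous outside a countable set, and there the bounds meet. If $C_\lambda$ lies in the interior of $I$, every solution eventually has $u=w$. The last claim then follows from $e_r=(w-w(0))/\lambda$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

For plants satisfying (A1) and (A2), open-loop step responses determine the exact threshold below which integral control is guaranteed to be globally stable. Below that threshold, the matching feedforward term meets the integral constraint. The threshold is found from the scalar equation \eqref{descent}, its mirror image, and the test \eqref{test}. No argument that uses only these responses and these assumptions can certify a larger gain, because a plant that passes the same step tests then oscillates. The same equations give the worst-case long-run storage swing under the conditions of Theorem~\ref{thm3}. Multivariable plants and exact margins with proportional action are not treated here. Since Lemma~\ref{lem5} is independent of the controller, it offers a starting point for the latter.

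\end{document}
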